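\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\cZ{\mathcal{Z}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\tO{\tilde{\mathcal{O}}}
\def\nS{|\cS|}
\def\nA{|\cA|}
\def\be{\mathbf{1}}
\def\br{\mathbf{r}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\bu{\mathbf{u}}
\def\bd{\mathbf{d}}
\def\ii{\mathrm{i}}
\def\tmix{t_{mix}}

\title{Higher-Order $\pi$ Learning: Policy Realizability Suffices\\ for Ergodic Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a learner that follows one trajectory of an average-reward Markov decision process with an arbitrarily large state space, and that is given a class $\Pi$ containing an optimal policy. We show that the two ergodicity assumptions of Wang's primal-dual $\pi$ learning make this problem learnable. If the stationary distributions of all policies agree within a factor $\tau$, and all policies mix within $\tmix$ steps, then a higher-order form of policy iteration finds an $\epsilon$-optimal policy from
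$$\left(\nA\,\tmix\log\frac3\epsilon\right)^{e^{\cO(\tau)}}\cdot\frac{\log|\Pi|}{\epsilon^2}$$
transitions, where $\cA$ is the action space. For each fixed $\tau$ the bound is polynomial and does not involve the number of states. The method needs no simulator, no class of value functions, no rank condition and no closure property of $\Pi$. The double exponential cannot be avoided: for large $\tmix$, every learner needs $\tmix^{\exp(\Omega(\tau^{1/4}))}$ transitions. The same construction shows that a realizable policy class and a reset distribution with constant concentrability do not allow polynomial sample complexity, which answers a question of Krishnamurthy, Li and Sekhari.
\end{abstract}

\noindent{\bf Keywords:} Markov decision process, reinforcement learning, sample complexity, policy class, duality, mixing time, analytic continuation

\section{Introduction}

Consider an agent that must learn to control an unknown system whose states are so numerous that it will never see the same one twice. We model the system as an average-reward Markov decision process (MDP) with finite state space $\cS$ and finite action space $\cA$, where $\nA\ge2$. Action $a$ in state $i$ leads to state $j$ with probability $p_{ij}(a)$ and earns $r_{ij}(a)\in[0,1]$. A policy $\pi$ assigns to each state $i$ a distribution $\pi_i$ over actions. We write $\bar v^\pi$ for its long-run average reward and $\bar v^*$ for the maximum over all policies. The policy is $\epsilon$-optimal if $\bar v^\pi\ge\bar v^*-\epsilon$.

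Wang \cite{wang} studied this problem under two assumptions: the stationary distributions of all policies lie within a factor $\tau$ of each other, and all policies mix within $\tmix$ steps. Her primal-dual $\pi$ learning method finds an $\epsilon$-optimal policy with $\tO(\tau^2\tmix^2\nS\nA/\epsilon^2)$ calls to a simulator. She closed by asking what roles $\tau$ and $\tmix$ play in the complexity. Later work removed $\tau$ from her bound \cite{js20,wbg}, so $\tau$ has come to look like an artifact of one analysis.

We show that $\tau$ is decisive once the state space is too large to enumerate. Our learner has no simulator. It starts in an arbitrary state, chooses actions along a single trajectory, and finally outputs a policy. Its only prior knowledge, besides $\tau$ and $\tmix$, is a finite class $\Pi$ of policies. We call $\Pi$ {\it realizable} if it contains an optimal policy. In supervised learning, such a class can be learned from a number of examples proportional to $\log|\Pi|$. In reinforcement learning the factor in front of $\log|\Pi|$ is in general exponential in the horizon \cite{kmn,kal}.

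Our main result is that a realizable class can be learned with probability $1-\delta$ from
$$\tO\left(\frac{\nA^{2k}\,\tmix^{2k+1}}{\epsilon^2}\log\frac{|\Pi|}{\delta}\right)$$
transitions, where $k=e^{\cO(\tau)}$ depends on $\tau$ alone. If $\Pi$ is not realizable, the same method comes within a factor $1+\alpha$ of the smallest optimality gap in $\Pi$, for any fixed $\alpha>0$. We call the method {\it higher-order $\pi$ learning}. Policy iteration judges a candidate by the effect of deviating once from the current policy. Our method measures the effects of deviating up to $k$ times, and combines them with weights that depend only on $\tau$ and $k$. This predicts the average reward of every candidate, however far it is from the current policy. By linear programming duality, the prediction error is a small fraction of the optimality gaps of the two policies, so the iteration contracts.

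We also prove that this type of bound is the right one. The exponent of $\tmix$ must be at least $\exp(\Omega(\tau^{1/4}))$, even with two actions, constant accuracy and a realizable class. Thus the sample complexity is polynomial in the mixing time, and {\it the degree of the polynomial is $\exp(\tau^{\Theta(1)})$}. Both halves of Wang's assumption are needed: an upper bound or a lower bound on the stationary distributions, taken alone, leaves the complexity exponential in $\tmix$. These results concern samples only. Our method enumerates $\Pi$, and its constants are far from practical.

\paragraph{Outline} Section 2 compares our results with earlier work. Section 3 gives the assumptions and derives a sensitivity bound from them. Section 4 constructs the method. Section 5 proves the upper bounds and states the lower bounds, whose proofs are in the Appendix. Section 6 concludes.

\paragraph{Notations} Inequalities and absolute values of vectors and matrices are entrywise. We write $\be$ for the all-ones vector and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. Logarithms are natural unless a base is shown. The notation $\tO$ hides factors that depend only on $k$, and powers of $\log\tmix$ and $\log(1/\epsilon)$ whose exponents depend only on $k$.

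\section{Related Literature}

There are two regimes for the sample complexity of an MDP, according to whether the learner can afford to visit every state. The first is well understood. With a simulator, Jin and Sidford removed the factor $\tau^2$ from Wang's bound \cite{js20} and proved a lower bound of order $\tmix\nS\nA/\epsilon^2$ \cite{js21}. This rate was attained, up to logarithms, by a model-based method \cite{wbg}, and recently by a model-free one \cite{zc}.

In the second regime one asks for bounds in terms of $\log|\Pi|$. Most results concern episodes of length $H$, which plays the role of $\tmix$. Importance sampling pays a factor $\nA^H$ \cite{kmn}. Conservative policy iteration \cite{kl} and policy search by dynamic programming (PSDP) \cite{psdp} have polynomial complexity if the learner can reset to a distribution that covers the relevant states and $\Pi$ is closed under policy improvement. Jia et al.\ \cite{jia} identify combinatorial conditions on $\Pi$ that allow learning in every MDP. Krishnamurthy, Li and Sekhari \cite{kls} show that coverage does not suffice for an arbitrary class. For a realizable class they show that PSDP and conservative policy iteration fail, and they leave open whether every algorithm does.

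The closest positive result is due to Dann, Mansour, Mohri, Sekhari and Sridharan \cite{dann}. They learn an arbitrary class when the transition matrices have rank $d$, by extrapolating rewards in time, and they prove that a factor $H^{\Omega(d)}$ is necessary. We extrapolate in the space of policies, and we allow full rank. Other ways around the exponential factor require a class that contains a value function or a density ratio \cite{liu,xj}. Hu and Wager \cite{hw} evaluate a policy without such a class, at a rate whose exponent deteriorates with the mixing time. Table 1 lists the main bounds. We know of no earlier bound that is polynomial in the horizon and in $\log|\Pi|$ and uses only realizability and a comparison between state distributions.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|}
\hline
Method & Process & Policy class & Samples & Reference\\ \hline
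Primal-dual $\pi$ learning & $\tau$, $\tmix$, simulator & all policies & $\tau^2\tmix^2\nS\nA/\epsilon^2$ & \cite{wang}\\ \hline
Model-based planning & $\tmix$, simulator & all policies & $\tmix\nS\nA/\epsilon^2$ & \cite{wbg}\\ \hline
Importance sampling & horizon $H$ & arbitrary & $\nA^H\log|\Pi|/\epsilon^2$ & \cite{kmn}\\ \hline
PSDP & covering resets & closed & polynomial & \cite{psdp}\\ \hline
Autoregression & rank $d$ & arbitrary & $H^{4d}\nA^{3d}\log|\Pi|/\epsilon^2$ & \cite{dann}\\ \hline
Higher-order $\pi$ learning & $\tau$, $\tmix$ & realizable & $(\nA\tmix)^{e^{\cO(\tau)}}\log|\Pi|/\epsilon^2$ & Theorem \ref{thm-main}\\ \hline
Lower bound & $\tau$, $\tmix$ & realizable & $\tmix^{\exp(\Omega(\tau^{1/4}))}$ & Theorem \ref{thm-lower}\\ \hline
\end{tabular}
\caption{Sample complexity of policy learning, up to logarithmic factors. The episodic results count episodes.}
\end{table}

Several of our tools are borrowed. The perturbation identity for stationary distributions is Schweitzer's \cite{schweitzer}. The resulting power series appears in \cite{cao}, and its truncations have been used for policy optimization \cite{tang} and for experiments with small treatment effects \cite{farias}. For us the series may diverge. We sum it by a logarithmic change of variable, as in Barvinok's interpolation method \cite{barvinok}. The proof of Lemma \ref{lem-sens} adapts the greedy-policy argument of \cite{kl}, and its statement resembles the weight bound for regular branching programs \cite{brry}. Our lower bounds hide a latent chain behind random labels, following \cite{dann,kls}. What is new there is the latent chain.

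\section{Ergodic MDP, Duality, and Sensitivity}

Let $P_a$ be the transition matrix of action $a$, and let $\br_a$ be its vector of expected rewards. For a policy $\pi$, let $P^\pi$ and $\br^\pi$ be their averages under $\pi$, taken state by state. The following assumptions range over all stationary randomized policies, not only those in $\Pi$.

\begin{assumption}[$\tau$-Stationarity]\label{as-tau}
Every $P^\pi$ is irreducible and aperiodic. There are $\tau\ge1$ and a positive vector $\bu$ such that the stationary distribution $\nu^\pi$ of every policy satisfies
$$\bu\le\nu^\pi\le\tau\bu.$$
\end{assumption}

The assumption of \cite{wang} is the case $\bu=\be/(\sqrt\tau\nS)$, which we call the {\it uniform form}. Our upper bounds hold for any unknown $\bu$, and our lower bounds hold in the uniform form. The assumption is strong, but it permits slow mixing, full rank and actions with large effects. For example, let $Q$ be any irreducible doubly stochastic matrix, and let $P_a=I+\mathbf{diag}(c_a)(Q-I)$ with speeds $c_{a,i}\in[\frac14,\frac12]$. Then $\nu^\pi_i$ is inversely proportional to the mean speed at $i$, so $\tau=4$ works.

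\begin{assumption}[Uniform Mixing]\label{as-mix}
There is an integer $\tmix\ge1$ such that $\|(P^\pi)^{\tmix}(i,\cdot)-\nu^\pi\|_{TV}\le\frac14$ for all $\pi$ and $i$.
\end{assumption}

By submultiplicativity \cite[Section 4.5]{lp}, Assumption \ref{as-mix} implies
\begin{equation}\label{eq-mix}
\|(P^\pi)^n-\be(\nu^\pi)^\top\|_\infty\le2\cdot2^{-\lfloor n/\tmix\rfloor},\qquad n\ge0.
\end{equation}

\paragraph{Linear Duality}
Let $(\bar v^*,\bh^*)$ solve the Bellman equation \cite[Section 8.4]{puterman}. The slack vectors of the associated linear program are
$$\bg_a=\bar v^*\be+(I-P_a)\bh^*-\br_a\ge0,\qquad a\in\cA.$$
Let $\bg^\pi$ be their average under $\pi$, and let $\Delta^\pi=\bar v^*-\bar v^\pi\in[0,1]$ be the optimality gap. Since $(\nu^\pi)^\top(I-P^\pi)=0$ and $\bar v^\pi=(\nu^\pi)^\top\br^\pi$, we have
\begin{equation}\label{eq-gap}
\Delta^\pi=(\nu^\pi)^\top\bg^\pi\ge\bu^\top\bg^\pi.
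\end{equation}
The equality is Lemma 2 of \cite{wang}.

\paragraph{Sensitivity of the Stationary Distribution}
For a policy $\sigma$, put $Z^\sigma=\sum_{n\ge0}((P^\sigma)^n-\be(\nu^\sigma)^\top)$. Then $(I-P^\sigma)Z^\sigma=I-\be(\nu^\sigma)^\top$. Multiplying on the left by $(\nu^\pi)^\top=(\nu^\pi)^\top P^\pi$ gives
\begin{equation}\label{eq-pert}
(\nu^\pi-\nu^\sigma)^\top=(\nu^\pi)^\top(P^\pi-P^\sigma)Z^\sigma.
\end{equation}
The usual bound on the matrix $(P^\pi-P^\sigma)Z^\sigma$ is of order $\tmix$. Under Assumption \ref{as-tau} there is a weighted bound in which the mixing time does not appear.

\begin{lemma}\label{lem-sens}
Under Assumption \ref{as-tau}, any three policies $\pi,b,\sigma$ satisfy
$$\bu^\top\big|(P^\pi-P^b)Z^\sigma\big|\le(\tau-1)\bu^\top.$$
\end{lemma}

\begin{proof}
Fix a state $j$ and put $\kappa_{i,a}=((P_a-P^\sigma)Z^\sigma)_{ij}$. Since $\sum_a\sigma_i(a)\kappa_{i,a}=0$, we have $\max_a\kappa_{i,a}\ge0\ge\min_a\kappa_{i,a}$. Let $\pi^+$ choose a maximizing action in every state, and let $\pi^-$ choose a minimizing one. By \eqref{eq-pert} and $\nu^{\pi^\pm}\ge\bu$,
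$$\nu_j^{\pi^+}-\nu_j^\sigma\ge\sum_iu_i\max_a\kappa_{i,a},\qquad \nu_j^{\pi^-}-\nu_j^\sigma\le\sum_iu_i\min_a\kappa_{i,a}.$$
Subtracting gives $\sum_iu_i(\max_a\kappa_{i,a}-\min_a\kappa_{i,a})\le(\tau-1)u_j$. The $(i,j)$ entry of $(P^\pi-P^b)Z^\sigma$ is a difference of two averages of the numbers $\kappa_{i,a}$, so its absolute value is at most their range.
\end{proof}

\section{Higher-Order $\pi$ Learning}

We first approximate the average reward by a polynomial in the policy whose degree is independent of $\nS$ and $\tmix$. We then show how to estimate this polynomial from a trajectory, for all policies at once.

\subsection{Low-Degree Approximation of the Average Reward}

Fix a base policy $b$ and a candidate $\pi$. Write $D=P^\pi-P^b$ and $\bd=\br^\pi-\br^b$, and define
$$c_j(\pi)=(\nu^b)^\top(DZ^b)^{j-1}(\bd+DZ^b\br^b),\qquad j\ge1.$$
Let $q=1-e^{-4\tau}$, and let $Y_1,Y_2,\ldots$ be independent with $\PP(Y_l=n)=q^n/(4\tau n)$ for $n\ge1$. These probabilities sum to one. For a tolerance $\beta\in(0,1)$, define the order and the weights
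\begin{equation}\label{eq-k}
k=\left\lceil2e^{4\tau}\log\frac{6\tau e^{4\tau}}{\beta}\right\rceil,\qquad w_j=\PP(Y_1+\cdots+Y_j\le k)\in[0,1].
\end{equation}

\begin{theorem}[\bf Low-Degree Approximation with Relative Error]\label{thm-approx}
Under Assumption \ref{as-tau}, any two policies $b,\pi$ satisfy
$$\Big|\bar v^\pi-\bar v^b-\sum_{j=1}^kw_jc_j(\pi)\Big|\le\beta\,(\Delta^b+\Delta^\pi).$$
\end{theorem}

\begin{proof}
{\it Step 1: complex mixtures of policies.} For $z\in[0,1]$, let $\nu(z)$ and $Z(z)$ belong to the policy $(1-z)b+z\pi$. By \eqref{eq-pert},
$$\nu(z)^\top\big(I-(z-x)DZ(x)\big)=\nu(x)^\top,\qquad x,z\in[0,1].$$
Lemma \ref{lem-sens} and $\nu(x)\le\tau\bu$ give $\nu(x)^\top|DZ(x)|^n\le\tau^{n+1}\bu^\top$. Hence for complex $z$ with $|z-x|<1/(2\tau)$, the rational function
\begin{equation}\label{eq-neumann}
\nu(x)^\top\big(I-(z-x)DZ(x)\big)^{-1}=\sum_{n\ge0}(z-x)^n\,\nu(x)^\top(DZ(x))^n
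\end{equation}
is bounded in absolute value by $2\tau\bu^\top$. It equals $\nu(z)^\top$ when such a $z$ lies in $[0,1]$. The rational functions for nearby $x$ agree on an interval, so they are all the same function, which we still call $\nu(z)^\top$. It is analytic and satisfies $|\nu(z)|\le2\tau\bu$ on
$$\mathcal D=\{z\in\mathbb C:\ \mathrm{dist}(z,[0,1])<1/(2\tau)\}.$$

{\it Step 2: duality.} Let $J(z)=\nu(z)^\top(\br^b+z\bd)$. Then $J(1)=\bar v^\pi$, and \eqref{eq-neumann} with $x=0$ shows that $J(z)=\bar v^b+\sum_{j\ge1}c_j(\pi)z^j$ near zero. By \eqref{eq-gap},
$$\bar v^*-J(z)=\nu(z)^\top\big((1-z)\bg^b+z\bg^\pi\big)$$
on $[0,1]$, and therefore on $\mathcal D$. On $\mathcal D$ we have $|z|,|1-z|\le\frac32$. The slack vectors are nonnegative, so the inequality in \eqref{eq-gap} yields
$$|\bar v^*-J(z)|\le3\tau\,\bu^\top(\bg^b+\bg^\pi)\le W:=3\tau(\Delta^b+\Delta^\pi),\qquad z\in\mathcal D.$$

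{\it Step 3: change of variable.} The generating function of $Y_1$ is $\varphi(s)=-\frac1{4\tau}\log(1-qs)$, with $\varphi(0)=0$ and $\varphi(1)=1$. Let $\varrho=(1-e^{-4\tau-1})/q>1$. For $|s|\le\varrho$, the number $1-qs$ has positive real part and modulus in $[e^{-4\tau-1},2]$. Thus
$$-\frac1{4\tau}\le\mathrm{Re}\,\varphi(s)\le1+\frac1{4\tau},\qquad|\mathrm{Im}\,\varphi(s)|\le\frac{1.6}{4\tau}.$$
Since $1+1.6^2<4$, we have $\varphi(s)\in\mathcal D$. Write $J(\varphi(s))=\bar v^b+\sum_{n\ge1}a_ns^n$. Cauchy's estimate, applied to $J\circ\varphi-\bar v^*$, gives $|a_n|\le W\varrho^{-n}$. Composing the two power series gives
$$a_n=\sum_{j\le n}c_j(\pi)\,\PP(Y_1+\cdots+Y_j=n),\qquad\text{so}\qquad\sum_{n=1}^ka_n=\sum_{j=1}^kw_jc_j(\pi).$$
Finally, $1-1/\varrho\ge(1-e^{-1})e^{-4\tau}\ge e^{-4\tau}/2$. Setting $s=1$, we bound the error in the theorem by
$$\sum_{n>k}W\varrho^{-n}\le2e^{4\tau}W\exp(-ke^{-4\tau}/2)\le\beta(\Delta^b+\Delta^\pi).\qedhere$$
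\end{proof}

The error in Theorem \ref{thm-approx} shrinks as the two policies approach optimality. This is why the order $k$ will not have to grow with $1/\epsilon$.

\subsection{The Higher-Order $\pi$ Learning Algorithm}

The coefficient $c_j$ measures the joint effect of $j$ deviations from $b$. Given a length $L$, a {\it probe of order $j$} continues the trajectory from its current state as follows.
\begin{enumerate}
\item Follow $b$ for $L$ steps.
\item For $l=1,\ldots,j$, call the current state $i_l$ and play a uniformly random action $a_l$. If $l<j$, then follow $b$ for a number of steps drawn uniformly from $\{0,\ldots,L-1\}$.
\item Follow $b$ for $L$ more steps. Let $R$ be the total reward of the last $L+1$ transitions.
\end{enumerate}
The probe uses at most $(j+2)L$ transitions and does not depend on any candidate. It gives every policy $\pi$ the score
\begin{equation}\label{eq-score}
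X(\pi)=L^{j-1}R\prod_{l=1}^j\Big(\nA\big(\pi_{i_l}(a_l)-b_{i_l}(a_l)\big)\Big).
\end{equation}
Algorithm \ref{alg} averages these scores and moves to the best candidate.

\begin{algorithm}[ht]
\caption{Higher-Order $\pi$ Learning}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} class $\Pi$, parameters $\tau,\tmix$, tolerances $\beta,\xi,\delta\in(0,1)$, number of rounds $T$
\State Define $k$ and $w_1,\ldots,w_k$ by \eqref{eq-k}
\State Set $L=\tmix\lceil\log_2(12k^2(8\tmix)^k/\xi)\rceil$ and $n=\lceil32k^2(\nA L)^{2k}\xi^{-2}\log(2kT|\Pi|/\delta)\rceil$
\State Let $b$ be the policy that plays uniformly random actions
\For{round $=1,\ldots,T$}
\For{$j=1,\ldots,k$}
\State Run $n$ probes of order $j$ with base policy $b$
\State For each $\pi\in\Pi$, let $\hat c_j(\pi)$ be the mean of its $n$ scores
\EndFor
\State $b\leftarrow$ a maximizer over $\Pi$ of $\hat G(\pi)=\sum_{j=1}^kw_j\hat c_j(\pi)$
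\EndFor
\State {\bf Output:} $\hat\pi=b$
\end{algorithmic}
\end{algorithm}

\subsection{Implementation}

The algorithm keeps one running sum for each candidate and updates it with $\cO(k)$ operations per probe. It never compares two states. It uses a state only to look up action probabilities. It therefore also applies when the state is hidden and the policies in $\Pi$ act on an observed part of it. If one is given a class of action-value functions that contains the optimal one, its greedy policies form a realizable class $\Pi$.

\section{Sample Complexity Analysis}

\subsection{Accuracy of the Probes}

\begin{lemma}\label{lem-est}
Under Assumptions \ref{as-tau} and \ref{as-mix}, with probability at least $1-\delta$, every round of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq-est}
\big|\hat G(\pi)-(\Delta^b-\Delta^\pi)\big|\le\beta(\Delta^b+\Delta^\pi)+\xi\qquad\text{for all }\pi\in\Pi,
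\end{equation}
where $b$ is the base policy of that round.
\end{lemma}

\begin{proof}
Condition on the history before the round, and fix $\pi$ and $j\le k$. Put $V=D\sum_{m=0}^{L-1}(P^b)^m$. Given the history up to $i_j$, the product of $R$ and the last factor in \eqref{eq-score} has mean $(\bd+V\br^b)_{i_j}$. For $l<j$ and any vector $f$, given the history up to $i_l$, the product of $Lf_{i_{l+1}}$ and the $l$-th factor has mean $(Vf)_{i_l}$. So a probe that starts in state $i$ has conditional mean score
\begin{equation}\label{eq-mean}
\big((P^b)^LV^{j-1}(\bd+V\br^b)\big)_i.
\end{equation}

Let $\gamma=2^{-L/\tmix}$. Since $D\be=0$ and $\|D\|_\infty\le2$, inequality \eqref{eq-mix} gives
$$\|V\|_\infty,\ \|DZ^b\|_\infty\le8\tmix,\qquad\|V-DZ^b\|_\infty\le8\tmix\gamma.$$
Also $\|\bd\|_\infty,\|\br^b\|_\infty\le1$. Replacing row $i$ of $(P^b)^L$ by $(\nu^b)^\top$ changes \eqref{eq-mean} by at most $4\gamma(8\tmix)^j$. Replacing each $V$ by $DZ^b$ then changes it by at most $2j\gamma(8\tmix)^j$. Hence \eqref{eq-mean} is within $6k\gamma(8\tmix)^k\le\xi/(2k)$ of $c_j(\pi)$, for every $i$.

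Each score satisfies $|X(\pi)|\le2(\nA L)^k$. By the Azuma--Hoeffding inequality, $\hat c_j(\pi)$ differs from the average of the $n$ conditional means by more than $\xi/(2k)$ with probability at most
$$2\exp\left(-\frac{n\xi^2}{32k^2(\nA L)^{2k}}\right)\le\frac{\delta}{kT|\Pi|}.$$
By a union bound, with probability at least $1-\delta$ we have $|\hat c_j(\pi)-c_j(\pi)|\le\xi/k$ for all $j$, all $\pi$ and all rounds. Now use $0\le w_j\le1$, Theorem \ref{thm-approx} and $\bar v^\pi-\bar v^b=\Delta^b-\Delta^\pi$.
\end{proof}

\subsection{Sample Complexity for Achieving $\epsilon$-Optimal Policies}

Let $\Delta_\Pi=\min_{\pi\in\Pi}\Delta^\pi$. The class is realizable exactly when $\Delta_\Pi=0$.

\begin{theorem}[\bf Sample Complexity of Higher-Order $\pi$ Learning]\label{thm-main}
Let Assumptions \ref{as-tau} and \ref{as-mix} hold, and let $\alpha\in(0,1]$ and $\epsilon,\delta\in(0,1)$. Run Algorithm \ref{alg} with $\beta=\alpha/7$, $\xi=\epsilon/7$ and $T=\lceil\log_3(2/\epsilon)\rceil$. With probability at least $1-\delta$,
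$$\bar v^*-\bar v^{\hat\pi}\le(1+\alpha)\Delta_\Pi+\epsilon.$$
The order is $k=\cO(e^{4\tau}(\tau+\log\frac1\alpha))$, and the number of transitions is at most
\begin{equation}\label{eq-count}
Tk(k+2)nL\le\left(k\nA\tmix\log\frac3\epsilon\right)^{\cO(k)}\frac1{\epsilon^2}\log\frac{2|\Pi|}\delta.
\end{equation}
In particular, if $\Pi$ is realizable, then an $\epsilon$-optimal policy is found with probability at least $1-\delta$ from $(\nA\tmix\log\frac3\epsilon)^{e^{\cO(\tau)}}\epsilon^{-2}\log(2|\Pi|/\delta)$ transitions.
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{lem-est}. Suppose a round moves from $b$ to $b'$, and let $\pi^\circ\in\Pi$ attain $\Delta_\Pi$. Since $\hat G(b')\ge\hat G(\pi^\circ)$, two applications of \eqref{eq-est} give
$$(1-\beta)\Delta^{b'}\le2\beta\Delta^b+(1+\beta)\Delta_\Pi+2\xi.$$
We have $2\beta/(1-\beta)\le\frac13$ and $1-3\beta\ge\frac47$. The initial gap is at most one, so after $T$ rounds
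$$\Delta^{\hat\pi}\le3^{-T}+\frac{(1+\beta)\Delta_\Pi+2\xi}{1-3\beta}\le\frac\epsilon2+(1+7\beta)\Delta_\Pi+\frac\epsilon2.$$
The count \eqref{eq-count} follows from the definitions of $L$ and $n$. For the last statement take $\alpha=1$, and absorb $k^{\cO(k)}\le\nA^{\cO(k^2)}$ into the exponent.
\end{proof}

For fixed $k$, the left side of \eqref{eq-count} is the bound displayed in the introduction. A larger order removes the factor $1+\alpha$, and also the need for interaction.

\begin{theorem}[\bf Agnostic Learning from Passive Data]\label{thm-passive}
Let Assumptions \ref{as-tau} and \ref{as-mix} hold, and let $\epsilon,\delta\in(0,1)$. Run Algorithm \ref{alg} with $\beta=\epsilon/8$, $\xi=\epsilon/4$ and $T=1$, so that every action is uniformly random. With probability at least $1-\delta$, we have $\bar v^{\hat\pi}\ge\max_{\pi\in\Pi}\bar v^\pi-\epsilon$. The number of transitions obeys \eqref{eq-count} with $k=\cO(e^{4\tau}(\tau+\log\frac1\epsilon))$.
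\end{theorem}

\begin{proof}
All gaps are at most one. So \eqref{eq-est} shows that $\hat G(\pi)$ is within $\epsilon/2$ of $\bar v^\pi-\bar v^b$ for every $\pi\in\Pi$.
\end{proof}

\subsection{Lower Bounds}

The exponential dependence of $k$ on $\tau$ came from continuing an analytic function along a thin strip. One might suspect that this cost belongs to the proof. It belongs to the problem.

Call a family of MDPs {\it $(N,\epsilon)$-hard} if the following holds. Its members share a state space, two actions and a class $\Pi$ with $\log|\Pi|\le\tmix$, and each has an initial distribution and satisfies Assumption \ref{as-mix}. For every learner that observes at most $N$ transitions, there is a member on which $\bar v^{\hat\pi}<\max_{\pi\in\Pi}\bar v^\pi-\epsilon$ with probability more than $1/2$. The learner may be adaptive and randomized, and its output need not belong to $\Pi$. Below, $c$ and $C$ are positive absolute constants.

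\begin{theorem}[\bf Doubly Exponential Lower Bound]\label{thm-lower}
Let $\tau,\tmix\ge C$. There is an $(N,\frac1{40})$-hard family in which $\Pi$ is realizable and Assumption \ref{as-tau} holds in the uniform form, with
$$N=\tmix^{\,\min\{\exp(c\tau^{1/4}),\ \tmix^c\}}.$$
If $\tau\ge C\log^4\tmix$, there is such a family with $N=\exp(c\sqrt{\tmix})$.
\end{theorem}

The construction hides a noisy rotor in the state. The noise keeps every policy from concentrating or depleting the distribution of the rotor, so $\tau$ stays small. A mixture of rotors with different speeds cancels the low-order effects of the actions, up to an order that is exponential in the size of the rotor.

The same instances settle the question left open in \cite[Table 1]{kls}. In that model the MDP is episodic, and the learner may start an episode in any layer $h$ from a reset distribution $\mu_h$. The concentrability is the largest ratio between the probability of a state under a policy in $\Pi$ and its probability under $\mu_h$.

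\begin{corollary}[\bf Realizability and Resets Do Not Suffice]\label{cor-reset}
For every large square $H$, there is a family of episodic MDPs with $H+1$ layers, two actions, total reward in $[0,1]$ and a realizable class of size $2^H$, in which the uniform reset distributions have concentrability at most $4$. Any learner that finds a $\frac1{20}$-optimal policy with probability $2/3$ on every member needs $2^{\Omega(\sqrt H)}$ episodes.
\end{corollary}

Finally, the factor $\log(1/\epsilon)$ in the exponent of Theorem \ref{thm-passive} is necessary, and so is each half of Assumption \ref{as-tau}.

\begin{theorem}[\bf Lower Bound for Agnostic Learning]\label{thm-agn}
Let $\tau\ge C$ and $\epsilon\le c$, and let $\tmix$ be sufficiently large in terms of $\tau$ and $\epsilon$. There is an $(N,\epsilon)$-hard family that satisfies Assumption \ref{as-tau} in the uniform form, with $N=\tmix^{\,\exp(c\tau^{1/4})\log(1/\epsilon)}$.
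\end{theorem}

\begin{proposition}[\bf One-Sided Bounds Do Not Suffice]\label{prop-one}
Let $\tmix\ge C$. There is a $(2^{c\tmix},\frac1{40})$-hard family of ergodic MDPs in which $\Pi$ is realizable and $\nu^\pi\le3\be/\nS$ for all policies. The same holds with $\nu^\pi\ge\be/(5\nS)$ in place of the upper bound.
\end{proposition}

\section{Summary}

Under the two assumptions of primal-dual $\pi$ learning, a realizable policy class can be learned from one trajectory with no dependence on the number of states. The assumptions have different roles. The sample complexity is a polynomial in the mixing time, and the range $\tau$ of the stationary distributions sets its degree. The degree lies between $\exp(\Omega(\tau^{1/4}))$ and $\exp(\cO(\tau))$. We have not determined the exact power of $\tau$. We also do not know whether the enumeration of $\Pi$ can be replaced by polynomially many calls to a classification oracle.

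\appendix
\section{Proofs of the Lower Bounds}

We first reduce each lower bound to the design of a latent chain that barely responds to random controls. We then construct such chains. Symbols introduced in Sections 4 and 5 for the algorithm are reused here with new meanings.

\subsection{Hiding a Latent Chain}

An {\it episode model} of length $H\ge64$ has disjoint finite layers $\cZ_1,\ldots,\cZ_H$ and $\cZ_{H+1}=\{0,1\}$. It has an initial law on $\cZ_1$ and, for each control in $\{\pm1\}$, a kernel from each layer $h\le H$ to the next. The state reached in $\cZ_{H+1}$ is the {\it outcome}. The {\it response} $F(x)$ is the probability of outcome $1$ under a fixed control sequence $x\in\{\pm1\}^H$.

A {\it feedback rule} $\sigma$ assigns a distribution over controls to each latent state. Let $q^\sigma(\zeta)$ be the probability that an episode visits $\zeta$ under $\sigma$. We require
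\begin{equation}\label{eq-adm}
q^\sigma(\zeta)>0\quad\text{and}\quad\tfrac14\le q^\sigma(1)\le\tfrac34\qquad\text{for all }\sigma,\zeta.
\end{equation}
We join the episodes as follows. From an outcome, the chain starts a new episode with probability $1/H$, and otherwise stays. Each step taken from outcome $1$ earns reward $1$, and all other steps earn $0$. A cycle has mean length $2H$. So the stationary law $\nu^\sigma(\zeta)$ is $q^\sigma(\zeta)/(2H)$ on the first $H$ layers and $q^\sigma(\zeta)/2$ on the outcomes. The average reward is $q^\sigma(1)/2$.

Now we hide the latent state. Fix a positive probability vector $\mu$ on the latent states and a large integer $n_0$, and put $n_\zeta=\lceil n_0\mu_\zeta\rceil$. Take disjoint label sets $\cL_h$ of sizes $\sum_{\zeta\in\cZ_h}n_\zeta$. A {\it decoder} $\chi$ maps each $\cL_h$ to $\cZ_h$, with $|\chi^{-1}(\zeta)|=n_\zeta$. With $K=2^H$, let
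$$\cS=\Big(\bigcup_h\cL_h\Big)\times\{\pm1\}^K,\qquad\cA=\{\pm1\},\qquad\Pi=\{\pi^1,\ldots,\pi^K\},$$
where $\pi^\theta$ plays $f_\theta$ in state $(\ell,f)$. In the MDP $\cM_{\theta,\chi}$, action $a$ in state $(\ell,f)$ applies the control $af_\theta$ to the latent state $\chi(\ell)$. If the next latent state is $\zeta'$, then the next state is uniform on $\chi^{-1}(\zeta')\times\{\pm1\}^K$. The trajectory begins with a new episode. Throughout, $o(1)$ refers to $n_0\to\infty$ with everything else fixed, and is uniform over policies and learners.

\begin{lemma}\label{lem-lift}
In $\cM_{\theta,\chi}$, every policy $\pi$ is ergodic, and Assumption \ref{as-mix} holds whenever $\tmix\ge600H$. Let $\sigma$ be the feedback rule obtained by averaging the control of $\pi$ over each set $\chi^{-1}(\zeta)\times\{\pm1\}^K$. Then $\bar v^\pi=q^\sigma(1)/2$, and
$$\nS\,\nu^\pi_{(\ell,f)}=(1+o(1))\,\nu^\sigma(\zeta)/\mu_\zeta,\qquad\zeta=\chi(\ell).$$
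\end{lemma}

\begin{proof}
After the first transition, the latent state follows $\sigma$, and the state is uniform given the latent state. This gives both formulas. Irreducibility follows from \eqref{eq-adm}, and aperiodicity from the holding at the outcomes.

From any state, an outcome is reached within $H$ steps. With probability at least $\frac12$, a new episode starts within $H$ more steps. That episode has outcome $1$ with probability at least $\frac14$. The outcome is then held until time $3H$ with probability at least $(1-1/H)^{2H}\ge\frac1{16}$. Hence every row of $(P^\pi)^{3H}$ dominates $\frac1{128}$ times one fixed distribution. Since $(1-\frac1{128})^{200}<\frac14$, the mixing bound follows.
\end{proof}

\begin{lemma}\label{lem-hide}
Let $X$ be uniform on $\{\pm1\}^H$. Suppose that for some $p\in[0,1]$ and $\eta>0$,
$$\E|F(X)-p|\le\eta,\qquad F(\be)-\E F(X)\ge4\epsilon,\qquad\epsilon\ge2^{-H/4}.$$
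Let $N\le\frac1{10}\min\{1/\eta,2^{H/4}\}$ and $\tmix\ge600H$. Then for all large $n_0$, the family $\{\cM_{\theta,\chi}\}$ is $(N,\epsilon)$-hard.
\end{lemma}

\begin{proof}
Draw $\theta$ and $\chi$ independently and uniformly. It suffices to show that the learner succeeds with overall probability less than $\frac12$. Note that $\bar v^{\pi^\theta}=F(\be)/2$.

{\it Step 1: the labels.} Given the past labels and latent states, $\chi$ is uniform among the decoders consistent with them. Given also the next latent state, the next label repeats an old one with probability at most $N/\min_\zeta n_\zeta$. Otherwise it is uniform among the unused labels of its layer. Up to total variation $o(1)$, we may therefore use the following experiment. Labels are drawn without replacement from the current layer, regardless of the latent state. After the learner stops, $\chi$ is drawn uniformly among the consistent decoders. Let $\PP_\theta$ denote this experiment for a given $\theta$.

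{\it Step 2: the output.} Let $\hat a(\ell,f)\in[-1,1]$ be the mean action of $\hat\pi$. Let $\rho_{h,\theta}$ be the average of $\hat a(\ell,f)f_\theta$ over $\cL_h\times\{\pm1\}^K$. The feedback rule of $\hat\pi$ has mean control at $\zeta\in\cZ_h$ equal to the same average over $\chi^{-1}(\zeta)\times\{\pm1\}^K$. Apart from at most $N+1$ labels, $\chi^{-1}(\zeta)$ is a uniform sample from the unused labels of $\cL_h$. By Chebyshev's inequality, with probability $1-o(1)$ all these mean controls are within $\epsilon/H$ of the corresponding $\rho_{h,\theta}$.

Suppose also that $|\rho_{h,\theta}|\le\epsilon/H$ for all $h\le H$. Then each control is within total variation $\epsilon/H$ of a fair sign. Coupling over one episode gives
$$\bar v^{\hat\pi}\le\tfrac12(\E F(X)+\epsilon)<\bar v^{\pi^\theta}-\epsilon.$$
So, up to probability $o(1)$, success requires the event $\mathcal E_\theta=\{\max_{h\le H}|\rho_{h,\theta}|>\epsilon/H\}$.

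{\it Step 3: the index $\theta$.} The output is determined by the record of labels, vectors $f$, actions, outcomes and the learner's own randomness. Under $\PP_\theta$, nothing that the learner sees in the first $H$ layers depends on the latent states of the current episode. Given the record so far, the outcome is therefore Bernoulli with mean $F(x^\theta)$, where $x^\theta_h=a_hf_{h,\theta}$ is the control at step $h$.

Let $\PP_0$ be the law of the record when the outcomes are instead independent Bernoulli variables with mean $p$. It does not depend on $\theta$. By coupling until the first disagreement, the total variation between the two records is at most $\E_0\sum|F(x^\theta)-p|$. The sum is over the completed episodes, of which there are at most $N$. For one episode,
$$\frac1K\sum_\theta|F(x^\theta)-p|\le\max_{a\in\{\pm1\}^H}\frac1K\sum_\theta\big|F\big((a_hf_{h,\theta})_{h\le H}\big)-p\big|.$$
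For fixed $a$, the $K$ terms on the right are independent, lie in $[0,1]$ and have mean at most $\eta$. By Hoeffding's maximal inequality, the maximum has expectation at most $\eta+\sqrt{H/K}$. The total variation, averaged over $\theta$, is thus at most $\frac1{10}+\sqrt H2^{-H/4}$.

Finally, Bessel's inequality gives $\sum_\theta\rho_{h,\theta}^2\le1$ for each $h$. So for every record, $\mathcal E_\theta$ holds for at most $H^3/\epsilon^2$ values of $\theta$. The probability of success is at most
$$\tfrac1{10}+\sqrt H\,2^{-H/4}+H^32^{-H/2}+o(1)<\tfrac12.\qedhere$$
\end{proof}

\subsection{Rotor Models}

In this subsection, $\pi$ inside an angle or a numerical constant is the usual number. Fix an integer $M\ge4$ and put $\omega=2\pi/M$. A {\it rotor} has a position $j\in\mathbb Z_M$. A {\it turn of size $s\in\mathbb R$} consists of a Poisson number of moves, with mean $|s|/((1-M^{-2})\sin\omega)$. Each move jumps to a uniform position with probability $M^{-2}$, and otherwise adds $\mathrm{sign}(s)$ to the position. One move multiplies $\E e^{\ii\omega j}$ by $(1-M^{-2})e^{\ii\omega\,\mathrm{sign}(s)}$. Hence a turn multiplies it by $e^{\ii s-\lambda|s|}$, where
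$$0<\lambda=\frac{1-(1-M^{-2})\cos\omega}{(1-M^{-2})\sin\omega}\le\frac{21/M^2}{(15/16)(4/M)}\le\frac6M.$$

A {\it rotor model} is an episode model of the following kind. At the start of an episode, a {\it type} is drawn from a finite list with positive probabilities. The type specifies a time $h_0\le H$, a vector $s\in\mathbb R^H$ supported on the steps before $h_0$, and a readout function $\mathrm{out}:\mathbb Z_M\times\{\pm1\}\to[\frac14,\frac34]$. The rotor starts at $j$ with probability $(1+\frac12\cos\omega j)/M$. At step $h<h_0$ it makes a turn of size $s_hx_h$. At step $h_0$, a bit with mean $\mathrm{out}(j,x_{h_0})$ is drawn. This bit is carried unchanged and becomes the outcome. The latent state in layer $h\le H$ is the type together with the position if $h\le h_0$, or with the bit if $h>h_0$. We always take $\mu$ to be the stationary law under fair random controls.

\begin{lemma}\label{lem-rotor}
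Every rotor model satisfies \eqref{eq-adm}. For large $n_0$, the MDPs $\cM_{\theta,\chi}$ satisfy Assumption \ref{as-tau} in the uniform form for every $\tau\ge4M^4$. Moreover, the feedback rule that always uses control $+1$ satisfies $\nu^\sigma\le3\mu$.
\end{lemma}

\begin{proof}
Fix a feedback rule and condition on the type. We claim that every position has probability at least $M^{-3}$ in every layer up to $h_0$. This holds initially. The number of moves in a turn is independent of the position and the control, because $|s_hx_h|=|s_h|$. If there is no move, the law of the position is unchanged. If there is one, the last move is a uniform jump with probability $M^{-2}$. The claim follows by induction. Each value of the bit has probability in $[\frac14,\frac34]$. This proves \eqref{eq-adm}.

If the controls do not depend on the position, then each turn is a convolution on $\mathbb Z_M$, so all position probabilities stay in $[\frac1{2M},\frac3{2M}]$. This applies to fair controls and to the constant control $+1$, which proves the last statement. It also gives $\frac2{3M^2}\le\nu^\sigma(\zeta)/\mu_\zeta\le2M$ for every $\sigma$. By Lemma \ref{lem-lift}, all stationary probabilities lie between $1/(2M^2\nS)$ and $2M^2/\nS$ for large $n_0$.
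\end{proof}

A {\it trigonometric sum} is a finite expression $R(x)=\sum_l\gamma_l\cos(x^\top s^{(l)}+\phi_l)$ with $\gamma_l>0$. Its {\it cost} is $\sum_l\gamma_le^{\lambda\|s^{(l)}\|_1}$. The cost bounds $\max_x|R(x)|$. It is subadditive, and it is submultiplicative by the product formula for cosines.

Rotors realize every sum of cost at most $\frac14$ that involves only the steps before $h_0$. To see this, note that $\E e^{\ii\omega j}=\frac14$ initially. So for fixed controls $x$ and fixed $(s,\phi)$, the position at time $h_0$ satisfies
$$\E\cos(\omega j+\phi)=\tfrac14e^{-\lambda\|s\|_1}\cos(x^\top s+\phi).$$
Now choose $(s,\phi)=(s^{(l)},\phi_l)$ with probability $4\gamma_le^{\lambda\|s^{(l)}\|_1}$, and $(s,\phi)=(0,\pi/2)$ with the remaining probability. Then
\begin{equation}\label{eq-realize}
\E\cos(\omega j+\phi)=R(x).
\end{equation}
We say that $(s,\phi)$ is {\it drawn from $R$}.

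The next lemma is the source of the double exponential. It gives a function of small cost that agrees with the identity to an order exponential in $M$.

\begin{lemma}\label{lem-psi}
Let $k\ge1$ be an integer, let $m=\log(8k)$, and suppose that $M\ge960m$. There is a finite sum $\psi(y)=\sum_{n\ge1}b_n\sin(80ny)$ such that
$$\sum_n|b_n|e^{80n\lambda}\le\frac1{10},\qquad|\psi(y)-y|\le3\tanh^{2k}(80m|y|)+2^{-H}\quad\text{for }|y|\le1.$$
\end{lemma}

\begin{proof}
Let $U(y)=\tanh^{2k}(m\sin80y)$. We have $\lambda\le1/(160m)$. So on the strip $|\mathrm{Im}\,y|\le\lambda$,
$$|\mathrm{Im}(m\sin80y)|\le m\sinh\frac1{2m}<\frac\pi4.$$
Since $|\tanh w|\le1$ for $|\mathrm{Im}\,w|\le\pi/4$, the function $U$ is analytic and bounded by one on this strip. It is even and periodic, so $U(y)=U_0+2\sum_{n\ge1}U_n\cos(80ny)$ with real coefficients. Parseval's identity on the line $\mathrm{Im}\,y=-\lambda$ gives $\sum_{n\ge1}U_n^2e^{160n\lambda}\le1$.

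On the real line $U\ge0$. On two thirds of each period $|\sin80y|\ge\frac12$, and there $U\ge(1-2e^{-m})^{2k}\ge1-4ke^{-m}=\frac12$. Hence $U_0\ge\frac13$. Define
$$\psi_\infty(y)=y-\frac1{U_0}\int_0^yU(v)\,dv=\sum_{n\ge1}b_n\sin(80ny),\qquad b_n=-\frac{2U_n}{80nU_0}.$$
By the Cauchy--Schwarz inequality, $\sum_n|b_n|e^{80n\lambda}\le\frac6{80}(\sum_nn^{-2})^{1/2}<\frac1{10}$. The integral gives $|\psi_\infty(y)-y|\le3|y|\tanh^{2k}(80m|y|)$. Let $\psi$ be a partial sum that is uniformly within $2^{-H}$ of $\psi_\infty$.
\end{proof}

If $y$ is the mean of some of the controls, then $\psi(y)$ is a trigonometric sum in those controls with cost at most $\frac1{10}$. We also use Khintchine's inequality: the mean $y$ of $B$ independent fair signs satisfies
\begin{equation}\label{eq-moment}
\E y^{2k}\le(2k-1)!!\,B^{-k}\le(k/B)^k.
\end{equation}

\subsection{The Hard Instances}

For realizability, the control $+1$ must be optimal in every state. We arrange that the control $-1$ can only lose reward. Under random controls, a loss that is avoided in one block of steps reappears in later blocks, so the total loss is almost constant.

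\begin{lemma}\label{lem-real}
Let $H=B^2$ with $B\ge8$, and let $k,m,M$ be as in Lemma \ref{lem-psi}. Let $y$ be the mean of $B$ independent fair signs, and put
$$\eta=2^{-B}+\E\tanh^{2k}(80m|y|).$$
There is a rotor model in which the constant control $+1$ is optimal from every state, $\E|F(X)-p|\le\eta$ for some $p\in[0,1]$, and $F(\be)-\E F(X)\ge\frac18-\eta$.
\end{lemma}

\begin{proof}
Split the $H$ steps into $B$ consecutive blocks of length $B$, and let $y_l$ be the mean control in block $l$. Define
$$\Gamma_1=1,\qquad\Gamma_{l+1}=1+2\psi(y_l)\Gamma_l.$$
Since $2\cdot\frac1{10}\cdot\frac54=\frac14$, induction shows that $\Gamma_l-1$ is a trigonometric sum of cost at most $\frac14$ in the controls of the blocks before $l$. In particular $|\Gamma_l|\le\frac54$.

Draw the type as follows. Choose block $l$ with probability $2^{-l}/(1-2^{-B})$, choose $h_0$ uniformly in that block, and draw $(s,\phi)$ from $\Gamma_l-1$. The readout is
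$$\mathrm{out}(j,x)=\tfrac34-\tfrac18(1-x)\big(1+\cos(\omega j+\phi)\big)\in[\tfrac14,\tfrac34].$$
The control $+1$ gives the largest possible value $\frac34$ at every position, and controls after $h_0$ have no effect. So the constant control $+1$ is optimal from every state. By \eqref{eq-realize},
$$F(x)=\frac34-\frac{\Lambda(x)}{8(1-2^{-B})},\qquad\Lambda(x)=\sum_{l=1}^B2^{-l}(1-y_l)\Gamma_l.$$
The recursion gives $2^{-l}(1-\psi(y_l))\Gamma_l=2^{-l}\Gamma_l-2^{-l-1}\Gamma_{l+1}+2^{-l-1}$. Summing over $l$, we obtain
$$\Lambda(x)=1-2^{-B-1}(1+\Gamma_{B+1})+\sum_{l=1}^B2^{-l}\big(\psi(y_l)-y_l\big)\Gamma_l.$$
By Lemma \ref{lem-psi},
$$\E|\Lambda(X)-1|\le\tfrac982^{-B}+\tfrac54\big(2^{-H}+3\,\E\tanh^{2k}(80m|y|)\big)\le4\eta.$$
Take $p=\frac34-\frac1{8(1-2^{-B})}$. Then $\E|F(X)-p|\le\eta$, and $F(\be)=\frac34\ge p+\frac18$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm-lower}.}
Let $B=\lfloor\sqrt{\tmix/600}\rfloor$ and $H=B^2$, and use the model of Lemma \ref{lem-real}. The policy $\pi^\theta$ is optimal in $\cM_{\theta,\chi}$. If $\eta\le\frac1{40}$, then Lemma \ref{lem-hide} applies with $\epsilon=\frac1{40}$. Since $\eta\ge2^{-B}\ge2^{-H/4}$, it gives hardness for all $N\le1/(10\eta)$. By Lemma \ref{lem-rotor}, Assumption \ref{as-tau} holds if $4M^4\le\tau$. It remains to choose $M$ and $k$.

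For the first statement, let
$$M=\lfloor(\tau/4)^{1/4}\rfloor,\qquad k=\big\lfloor\min\{e^{M/960}/8,\ B^{1/3}\}\big\rfloor.$$
For large $C$ we have $k\ge1$, $M\ge960m$ and $6400m^2k\le\sqrt B$. From $\tanh w\le w$ and \eqref{eq-moment},
$$\eta\le2^{-B}+(6400m^2k/B)^k\le2B^{-k/2}.$$
Hence $1/(10\eta)\ge\tmix^{k/5}$ for large $C$. Also $k/5\ge\min\{\exp(c\tau^{1/4}),\tmix^c\}$ for small $c$ and large $C$.

For the second statement, let $k=B^2$ and $M=\lceil960m\rceil$, so that $4M^4=\cO(\log^4\tmix)$. If $|y|\le\frac1{320}$, then $\tanh(80m|y|)\le\tanh(m/4)\le1-e^{-m/2}$, and so
$$\tanh^{2k}(80m|y|)\le\exp(-2k/\sqrt{8k})=e^{-B/\sqrt2}.$$
By Hoeffding's inequality, $\PP(|y|>\frac1{320})=e^{-\Omega(B)}$. Thus $\eta=e^{-\Omega(B)}$. \qed

\paragraph{Proof of Corollary \ref{cor-reset}.}
Take $H=B^2$ and the second choice of $k$ and $M$ above. Regard one episode of $\cM_{\theta,\chi}$ as an episodic MDP whose only reward is the outcome. The value of a policy is twice its average reward, and $\pi^\theta$ is optimal from every state.

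By the choice of $\mu$, uniformly random actions give each state in a layer $1+o(1)$ times its uniform probability. Every $\pi^{\theta'}$ with $\theta'\ne\theta$ applies fair controls, so it has this same state distribution. For $\pi^\theta$, Lemma \ref{lem-rotor} bounds the ratio by $3+o(1)$. So the concentrability is at most $4$.

Suppose that a learner with resets succeeds with probability $\frac23$ using $N'$ episodes. We simulate it on one trajectory. For a reset to layer $h$, we wait for a new episode and play $h-1$ uniformly random actions. This is exact up to total variation $o(1)$. The simulation takes at most $2HN'$ transitions on average, so it takes at most $20HN'$ with probability at least $\frac9{10}$. We obtain a learner that uses $20HN'$ transitions and is $\frac1{40}$-optimal with probability at least $\frac23-\frac1{10}-o(1)>\frac12$. Hence $20HN'>1/(10\eta)=e^{\Omega(\sqrt H)}$. \qed

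\paragraph{Proof of Theorem \ref{thm-agn}.}
Let $H=\lfloor\tmix/600\rfloor$, $M=\lfloor(\tau/4)^{1/4}\rfloor$, $k=\lfloor e^{M/960}/8\rfloor$ and $J=\lfloor\log\frac1{128\epsilon}\rfloor$. Let $y$ be the mean of the first $H-1$ controls. Since $x_h=\sin(\pi x_h/2)$, the mean $y$ is a trigonometric sum of cost $e^{\lambda\pi/2}\le1.1$. So $\Psi=(y-\psi(y))/2$ has cost at most one, and $\Psi(\be)\ge0.45>1/e$.

Use $h_0=H$, draw $(s,\phi)$ from $\Psi^J/4$, and take the readout $\frac12+\frac14\cos(\omega j+\phi)$. By \eqref{eq-realize}, $F=\frac12+\Psi^J/16$, so $F(\be)\ge\frac12+8\epsilon$. Lemma \ref{lem-psi} gives $|\Psi|\le\max\{3(80m|y|)^{2k},2^{-H}\}$. By \eqref{eq-moment} with exponent $2kJ$, we get $\E|F(X)-\frac12|=\cO(H^{-kJ})$, with a constant that depends only on $k$ and $J$. For large $H$, Lemmas \ref{lem-hide} and \ref{lem-rotor} therefore give the required family with $N=\tmix^{kJ/2}$. Finally, $kJ/2\ge\exp(c\tau^{1/4})\log(1/\epsilon)$ for small $c$ and large $C$. \qed

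\paragraph{Proof of Proposition \ref{prop-one}.}
We use a noisy version of the standard combination lock. Let $H=\lfloor\tmix/600\rfloor$. Each layer $h\le H$ has two latent states, alive and dead, and the initial law is uniform. At steps $h<H$, the control $+1$ preserves the state and the control $-1$ makes it dead. The result is then replaced by a uniform state with probability $2^{-H}$. At step $H$, the outcome has mean $\frac34$ from the alive state and $\frac14$ from the dead state.

Condition \eqref{eq-adm} holds, the constant control $+1$ is optimal, $F(\be)=\frac12$, and $\E|F(X)-\frac14|\le H2^{-H}$. Lemma \ref{lem-hide} gives hardness with $N=2^{H/4}/10$ and $\epsilon=\frac1{40}$, for any $\mu$. We have
$$\sum_\zeta\max_\sigma\nu^\sigma(\zeta)\le2,\qquad\sum_\zeta\min_\sigma\nu^\sigma(\zeta)\ge\frac14.$$
The first bound holds because each layer has two states and a fixed total mass. The second holds because each outcome has mass at least $\frac18$. Take $\mu_\zeta$ proportional to $\max_\sigma\nu^\sigma(\zeta)$ for the first claim, and to $\min_\sigma\nu^\sigma(\zeta)>0$ for the second. Lemma \ref{lem-lift} gives the stated bounds. \qed

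\end{document}
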